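\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\left\langle #1,\,#2\right\rangle}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\w}{\boldsymbol{w}}
\newcommand{\e}{\boldsymbol{e}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Reg}{\mathrm{Reg}}
\DeclareMathOperator*{\argmin}{arg\,min}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A\arabic{assumption}}
\newtheorem{rem}{Remark}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A Short Proof of the Regret Bound for\\
Receding Horizon Alternating Proximal Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit smoothed online convex optimization (SOCO) with predictions. For strongly convex, possibly non-smooth stage costs, Senapati, Shenai, and Rajawat proved that the dynamic regret of Receding Horizon Alternating Proximal Descent (RHAPD) is at most the path length times a factor that is exponentially small in the lookahead. Their proof combines a sufficient decrease property, a subgradient bound, and the Polyak--{\L}ojasiewicz inequality. We replace all three by one estimate: a sweep of the algorithm lowers the cost at least to the value of a Moreau envelope. The estimate comes from telescoping along an arbitrary comparison trajectory instead of the previous iterate. The resulting proof takes about a page, uses no subgradients, covers the same step sizes, and gives a strictly better rate. It also yields their bounds for quadratic switching costs and for the variant RHAPD-S.
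\end{abstract}

\section{Introduction}

A controller that acts repeatedly often pays both for the action it takes and for changing that action. SOCO models this by charging $f_t(x_t)+g(x_t,x_{t-1})$ at time $t$, where $f_t$ is a stage cost and $g$ is a switching cost. When forecasts are available, the controller knows the next $W$ stage costs before it acts. The question is how quickly its regret against the best offline trajectory falls as $W$ grows.

For smooth, strongly convex stage costs and quadratic $g$, Li, Qu, and Li \cite{lql} showed that $W$ iterations of an offline gradient method can be executed online, so that the regret falls geometrically in $W$. Senapati, Shenai, and Rajawat \cite{ssr} obtained the same behavior for non-smooth stage costs and general smooth convex $g$. Their algorithm, RHAPD, executes $W$ sweeps of alternating proximal gradient descent (APGD) online, and their main result \cite[Theorem~1]{ssr} bounds its regret.

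Most of that proof goes into the linear convergence of APGD. A sweep $\x\mapsto\y$ is analyzed twice. The first analysis bounds the decrease of the total cost $J$ from below in terms of $\norm{\y-\x}$ \cite[Lemmas~3--5]{ssr}. The second constructs a subgradient of the constrained objective at $\y$ and bounds it from above in terms of $\norm{\y-\x}$ \cite[Lemma~6]{ssr}. The Polyak--{\L}ojasiewicz (PL) inequality then joins the two \cite[Lemma~2]{ssr}.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|c|}
\hline
Algorithm & $g$ & $c$ in \cite{ssr} & $c$ in this work & Result\\ \hline
RHAPD & general & $\sqrt{10}\,l_g+\sqrt2/\tau$ & $3l_g+1/\tau$ & Theorem \ref{thm:main}\\ \hline
RHAPD & quadratic & $\sqrt{2(\gamma^2+\nu^2)}$ & $\gamma+\nu$ & Theorem \ref{thm:quad}\\ \hline
RHAPD-S & quadratic & $\sqrt2\,(l+\gamma+1/\tau)$ & $l+\gamma+1/\tau$ & Theorem \ref{thm:smooth}\\ \hline
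\end{tabular}
\caption{Each regret bound decays as $(1+2\mu\rho/c^2)^{-W}$, so a smaller $c$ is better. In each row, the assumptions, the constant $\rho$, and the admissible step sizes $\tau$ are those of \cite{ssr}. Here $\nu=\max\{|2\gamma-1/\tau|,|\gamma-1/\tau|\}$.}
\label{tab:comparison}
\end{table}

\subsection{Contributions}

We analyze the sweep once. Lemma \ref{lem:compare} shows that, for an explicit constant $M$,
\begin{equation}\label{eq:intro}
J(\y)\le J(\z)+\frac M2\norm{\z-\x}^2\qquad\text{for every feasible }\z .
\end{equation}
To prove it, we start from $\z$ and overwrite its blocks one at a time by those of $\y$. Each replacement behaves like a proximal gradient step from $\z$ with an error of order $\norm{\z-\x}$, and its cost is bounded by completing a square. Linear convergence follows by substituting one point $\z$ between $\x$ and the optimum.

The sufficient decrease property, the subgradient construction, the subdifferential calculus behind it, and the PL inequality are no longer needed, and the step length $\norm{\y-\x}$ never appears. The two short remaining parts of the argument, the online schedule and the cost of the initialization, follow \cite{lql,ssr} and are proved here in full. Table \ref{tab:comparison} lists the constants we obtain for all three regret theorems of \cite{ssr}. A different choice of $\z$ gives a regret bound for stage costs that are not Lipschitz (Remark \ref{rem:nolip}).

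\section{Related Work}

\subsection{Smoothed Online Convex Optimization}
SOCO grew out of work on data center sizing \cite{lin}. Path length bounds on the dynamic regret of online gradient descent (OGD) for strongly convex costs appear in \cite{mokhtari}. They were extended to switching costs in \cite{lql}, which also introduced the receding horizon schedule that RHAPD adapts. The algorithms studied below, and the theorems that we reprove, are due to \cite{ssr}.

\subsection{Alternating Proximal Gradient Descent (APGD)}
APGD is a cyclic block proximal gradient method. The usual analysis of such methods pairs a decrease estimate with a bound on a subgradient or on the remaining optimality gap \cite{abs,bst,lzalh,cswd}, and \cite{ssr} follows this pattern. When the smooth part is quadratic, Park \cite{park} characterizes the sharp contraction factor of a sweep through a variational problem over corrections and subgradients.

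\subsection{Comparison with the Moreau Envelope}
The minimum over $\z$ of the right side of \eqref{eq:intro} is the Moreau envelope of $J$ at $\x$. For methods that update all blocks simultaneously, inequalities of this form, and the idea of evaluating them on the segment to the optimum, come from Nesterov \cite{nesterov}. Mairal \cite[Lemma~2.1]{mairal} proves such an inequality for any model that is tangent to the objective at $\x$ and majorizes it at $\y$. The model minimized by an APGD sweep need not have either property.

For sequential updates, a symmetric Gauss--Seidel cycle on a composite quadratic problem with one non-smooth block is an exact proximal step in a suitable metric \cite{lst}. The argument closest to ours is that of Li and Sun \cite[Lemma~3.1]{lisun}. For smooth unconstrained problems, they show that a randomly permuted coordinate sweep achieves, in expectation, half the decrease given by a Moreau envelope. Their induction also replaces a coordinate of the comparison point by its updated value, and they pass from the envelope to a rate exactly as in step i) of Theorem \ref{thm:main} below. Their estimate depends on averaging over the order of the updates. What we add is a direct proof of \eqref{eq:intro} for a fixed order, with constraints and non-smooth terms, for every step size allowed in \cite{ssr}.

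\medskip
\noindent\textbf{Notation}: Trajectories are written in bold, as in $\x=(x_1,\dots,x_N)$, and all norms are Euclidean. The block with index $0$ of every trajectory is the given point $x_0$. Terms involving a block with index $N+1$ are omitted. We write $\nabla_1g$ and $\nabla_2g$ for the two partial gradients of $g$.

\section{Problem Formulation}

Let $\cX\subseteq\mathbb R^d$ be closed and convex, and fix $x_0\in\cX$. The cost of a trajectory $\x\in\cX^N$ is
\[
J(\x):=\sum_{t=1}^N f_t(x_t)+H(\x),\qquad H(\x):=\sum_{t=1}^N g(x_t,x_{t-1}).
\]
An online algorithm $\mathcal A$ with lookahead $W\ge1$ chooses $x_t$ knowing only the stage costs up to $f_{t+W-1}$. Its dynamic regret is $\Reg(\mathcal A):=J(\x^{\mathcal A})-J(\x^\star)$, where $\x^\star$ minimizes $J$ over $\cX^N$. The path length is
\[
P:=\sum_{t=1}^N\norm{\theta_t-\theta_{t-1}},\qquad \theta_0:=x_0,\qquad \theta_t:=\argmin_{u\in\cX}f_t(u).
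\]
We use the assumptions of \cite{ssr}, with the same numbering.

\begin{assumption}\label{a:lip}
Each $f_t$ is $G$-Lipschitz on $\cX$.
\end{assumption}
\begin{assumption}\label{a:sc}
Each $f_t$ is $\mu$-strongly convex on $\cX$, with $\mu>0$.
\end{assumption}
\begin{assumption}\label{a:g}
On $\cX\times\cX$, the function $g$ is convex, $\nabla g$ is $l_g$-Lipschitz, and $0\le g(u,v)\le\frac\gamma2\norm{u-v}^2$ with $\gamma>0$.
\end{assumption}
\begin{assumption}[Section \ref{sec:smooth} only]\label{a:smooth}
On $\cX$, each $f_t$ is $\mu$-strongly convex with $\mu>0$, and $\nabla f_t$ is $l_t$-Lipschitz with $l_t\le l$.
\end{assumption}

Every minimizer below exists and is unique, since it minimizes a continuous, strongly convex function over a closed convex set. Recall that $\psi$ is $m$-strongly convex on a convex set $C$ if, for all $u,v\in C$ and $s\in[0,1]$,
\begin{equation}\label{eq:chord}
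\psi\big((1-s)u+sv\big)\le(1-s)\psi(u)+s\psi(v)-\frac m2s(1-s)\norm{v-u}^2 .
\end{equation}
Under \ref{a:sc} and \ref{a:g}, $J$ is $\mu$-strongly convex. We use two textbook inequalities, valid for $u,v\in C$:
\begin{align}
\psi(v)-\psi(u)&\ge\frac m2\norm{v-u}^2
&&\text{if \eqref{eq:chord} holds and $u$ minimizes $\psi$ on $C$},\label{eq:growth}\\
\psi(v)-\psi(u)&\le\ip{\nabla\psi(u)}{v-u}+\frac L2\norm{v-u}^2
&&\text{if $\nabla\psi$ is $L$-Lipschitz on $C$}.\label{eq:upper}
\end{align}
For \eqref{eq:growth}, bound the left side of \eqref{eq:chord} below by $\psi(u)$, divide by $s$, and let $s\to0$. For \eqref{eq:upper}, integrate $\nabla\psi$ along the segment from $u$ to $v$.

\section{RHAPD for Proximable Stage Costs}

\subsection{The APGD Sweep}
Fix a step size $\tau>0$. A sweep maps $\x\in\cX^N$ to $\y\in\cX^N$ by computing, for $t=1,\dots,N$ in this order,
\begin{equation}\label{eq:sweep}
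y_t=\argmin_{u\in\cX}\Big\{f_t(u)+\ip{p_t(\x)}{u}+\frac1{2\tau}\norm{u-x_t}^2\Big\},
\end{equation}
where, for any $\z\in\cX^N$,
\begin{equation}\label{eq:p}
p_t(\z):=\nabla_1g(z_t,y_{t-1})+\nabla_2g(z_{t+1},z_t).
\end{equation}
Thus $p_t(\z)$ is the gradient of $H$ with respect to block $t$ at the point $(y_1,\dots,y_{t-1},z_t,\dots,z_N)$. Equation \eqref{eq:sweep} is the proximal update \cite[Eq.~(13)]{ssr} written as a minimization. We denote by $\x^{(k)}$ the result of $k$ sweeps started at $\x^{(0)}$.

\subsection{Receding Horizon Implementation}\label{sec:online}
RHAPD starts from $x_t^{(0)}=\theta_{t-1}$ and evaluates the same recursion in a different order. At time $t$ it computes
\[
x_{t+W}^{(0)},\quad x_{t+W-1}^{(1)},\quad\dots,\quad x_t^{(W)},
\]
skipping lower indices outside $\{1,\dots,N\}$, and plays $x_t^{(W)}$. The lists for $t=2-W,\dots,0$ are computed at the start of time $1$. The first entry of the list needs only $f_{t+W-1}$. A later entry $x_i^{(k)}$ needs $f_i$, which has been revealed, and three iterates. Of these, $x_{i+1}^{(k-1)}$ precedes it in the list, while $x_{i-1}^{(k)}$ and $x_i^{(k-1)}$ belong to the previous list or equal $x_0$. All inputs are therefore available when needed, and the trajectory played is $\x^{(W)}$.

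\subsection{Regret Bound for RHAPD}

Define
\[
\rho:=\frac\mu2+\frac1\tau-l_g,\qquad b:=3l_g+\frac1\tau .
\]

\begin{lemma}[\textbf{Comparison with an arbitrary trajectory}]\label{lem:compare}
Assume \ref{a:sc}, \ref{a:g}, and $\rho>0$. If a sweep maps $\x$ to $\y$, then for every $\z\in\cX^N$,
\begin{equation}\label{eq:compare}
J(\y)\le J(\z)+\frac{b^2}{4\rho}\norm{\z-\x}^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\w^t:=(y_1,\dots,y_t,z_{t+1},\dots,z_N)$, so that $\w^0=\z$ and $\w^N=\y$. Passing from $\w^{t-1}$ to $\w^t$ moves block $t$ by $d_t:=y_t-z_t$.

The objective in \eqref{eq:sweep} is $(\mu+\frac1\tau)$-strongly convex. Compare its values at $y_t$ and $z_t$ by \eqref{eq:growth}, and expand $\norm{y_t-x_t}^2-\norm{z_t-x_t}^2=\norm{d_t}^2-2\ip{x_t-z_t}{d_t}$. This gives
\begin{equation}\label{eq:f}
f_t(y_t)-f_t(z_t)\le\ip{\frac{x_t-z_t}\tau-p_t(\x)}{d_t}-\Big(\frac\mu2+\frac1\tau\Big)\norm{d_t}^2 .
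\end{equation}
Block $t$ occurs in at most two terms of $H$, so as a function of that block $H$ has a $2l_g$-Lipschitz gradient. By \eqref{eq:upper},
\begin{equation}\label{eq:H}
H(\w^t)-H(\w^{t-1})\le\ip{p_t(\z)}{d_t}+l_g\norm{d_t}^2 .
\end{equation}
Put $e_t:=\frac1\tau(x_t-z_t)-p_t(\x)+p_t(\z)$. Adding \eqref{eq:f} and \eqref{eq:H} and completing the square, we get
\begin{equation}\label{eq:square}
J(\w^t)-J(\w^{t-1})\le\ip{e_t}{d_t}-\rho\norm{d_t}^2\le\frac{\norm{e_t}^2}{4\rho}.
\end{equation}
Summing over $t$ gives $J(\y)-J(\z)\le\norm{\e}^2/(4\rho)$. Since $p_t(\x)$ and $p_t(\z)$ contain the same $y_{t-1}$, \eqref{eq:p} and \ref{a:g} give
\[
\norm{e_t}\le\Big(\frac1\tau+2l_g\Big)\norm{x_t-z_t}+l_g\norm{x_{t+1}-z_{t+1}} .
\]
Hence $\norm{\e}\le b\norm{\x-\z}$ by the triangle inequality in $\mathbb R^N$.
\end{proof}

\begin{theorem}[\textbf{General switching cost}]\label{thm:main}
Assume \ref{a:lip}, \ref{a:sc}, and \ref{a:g}. For every step size $\tau$ with $\rho>0$,
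\[
\Reg(\mathrm{RHAPD})\le\frac{G\big(1+\frac\gamma\mu\big)}{\big(1+\frac{2\mu\rho}{b^2}\big)^W}\sum_{t=1}^N\norm{\theta_t-\theta_{t-1}} .
\]
\end{theorem}

Theorem~1 of \cite{ssr} is this statement with $\beta^2=2(\sqrt5\,l_g+\frac1\tau)^2$ in place of $b^2$. It follows because $b<\sqrt{10}\,l_g+\frac{\sqrt2}\tau=\beta$.

\begin{proof}
\emph{i) Each sweep contracts the gap.} Let $M:=b^2/(2\rho)$ and $s:=\mu/(\mu+M)$, so that $Ms=\mu(1-s)$. Take $\z=(1-s)\x+s\x^\star$ in \eqref{eq:compare} and apply \eqref{eq:chord} to $J$:
\[
J(\y)\le(1-s)J(\x)+sJ(\x^\star)+\frac s2\big(Ms-\mu(1-s)\big)\norm{\x-\x^\star}^2 .
\]
The last term is zero, and $1-s=(1+\mu/M)^{-1}$. Therefore
\begin{equation}\label{eq:contract}
J(\y)-J(\x^\star)\le\Big(1+\frac{2\mu\rho}{b^2}\Big)^{-1}\big(J(\x)-J(\x^\star)\big).
\end{equation}

\emph{ii) The initial gap, as in \cite{ssr}.} Let $a_t:=f_t(\theta_{t-1})-f_t(\theta_t)$. By \eqref{eq:growth} and \ref{a:lip},
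\[
\frac\mu2\norm{\theta_t-\theta_{t-1}}^2\le a_t\le G\norm{\theta_t-\theta_{t-1}} .
\]
By \ref{a:g}, we have $g(\theta_t,\theta_{t-1})\le\frac\gamma\mu a_t$, $g(x_0,x_0)=0$, and $J(\x^\star)\ge\sum_tf_t(\theta_t)$. Hence
\[
J(\x^{(0)})-J(\x^\star)\le\sum_{t=1}^Na_t+\sum_{t=1}^{N-1}g(\theta_t,\theta_{t-1})\le G\Big(1+\frac\gamma\mu\Big)P .
\]
RHAPD plays $\x^{(W)}$, so $W$ applications of \eqref{eq:contract} give the theorem.
\end{proof}

For quadratic $g$, the vector $\e$ can be computed exactly, which gives the second result of \cite{ssr}.

\begin{theorem}[\textbf{Quadratic switching cost}]\label{thm:quad}
Assume \ref{a:lip} and \ref{a:sc}, and let $g(u,v)=\frac\gamma2\norm{u-v}^2$. Put
\[
\rho_q:=\frac\mu2+\frac1\tau-\gamma,\qquad
\nu:=\max\Big\{\Big|2\gamma-\frac1\tau\Big|,\Big|\gamma-\frac1\tau\Big|\Big\},\qquad
b_q:=\gamma+\nu .
\]
If $\rho_q>0$, then the bound of Theorem \ref{thm:main} holds with $(\rho_q,b_q)$ in place of $(\rho,b)$.
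\end{theorem}

This contains \cite[Theorem~2]{ssr}, which has $\beta_q^2=2(\gamma^2+\nu^2)\ge b_q^2$ in place of $b_q^2$.

\begin{proof}
As a function of one block, $H$ now has a $2\gamma$-Lipschitz gradient. So \eqref{eq:H} holds with $\gamma$ in place of $l_g$, and \eqref{eq:square} holds with $\rho_q$. Moreover,
\[
e_t=\Big(\frac1\tau-2\gamma\Big)(x_t-z_t)+\gamma(x_{t+1}-z_{t+1})\quad(t<N),\qquad
e_N=\Big(\frac1\tau-\gamma\Big)(x_N-z_N),
\]
so $\norm{\e}\le b_q\norm{\x-\z}$. This proves \eqref{eq:compare} with $(\rho_q,b_q)$, and steps i) and ii) are unchanged.
\end{proof}

\begin{rem}\label{rem:nolip}
Together, \ref{a:lip} and \ref{a:sc} force $\cX$ to be bounded. Lemma \ref{lem:compare} also gives a regret bound when \ref{a:lip} is weakened to continuity on $\cX$. Let $S:=\sum_{t=1}^N\norm{\theta_t-\theta_{t-1}}^2$, and compare the first sweep with $\z=(\theta_1,\dots,\theta_N)$. Then $\norm{\z-\x^{(0)}}^2=S$, and $J(\z)\le J(\x^\star)+\frac\gamma2S$ by \ref{a:g}. Using \eqref{eq:contract} for the other sweeps, we obtain
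\[
\Reg(\mathrm{RHAPD})\le\Big(\frac\gamma2+\frac{b^2}{4\rho}\Big)\Big(1+\frac{2\mu\rho}{b^2}\Big)^{-(W-1)}\sum_{t=1}^N\norm{\theta_t-\theta_{t-1}}^2 .
\]
\end{rem}

\section{Smooth Stage Costs and Quadratic Switching Costs}\label{sec:smooth}

\subsection{The RHAPD-S Algorithm}
Let $g(u,v)=\frac\gamma2\norm{u-v}^2$. The variant RHAPD-S of \cite{ssr} linearizes the stage cost and keeps the switching cost exact. Its sweep is
\begin{equation}\label{eq:sweepS}
y_t=\argmin_{u\in\cX}\Big\{g(u,y_{t-1})+g(x_{t+1},u)+\ip{\nabla f_t(x_t)}{u}+\frac1{2\tau}\norm{u-x_t}^2\Big\}.
\end{equation}
It is initialized by OGD: $x_1^{(0)}=x_0$, and $x_{t+1}^{(0)}$ is the projection of $x_t^{(0)}-\frac1l\nabla f_t(x_t^{(0)})$ onto $\cX$. The schedule of Section \ref{sec:online} again supplies every input in time, so the algorithm plays $\x^{(W)}$.

\subsection{Regret Bound for RHAPD-S}

\begin{theorem}[\textbf{Smooth stage costs}]\label{thm:smooth}
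Assume \ref{a:lip} and \ref{a:smooth}. Let $m_t:=2\gamma$ for $t<N$ and $m_N:=\gamma$, and put
\[
\rho_s:=\min_{1\le t\le N}\Big(\frac{m_t}2+\frac1\tau-\frac{l_t}2\Big),\qquad
b_s:=l+\gamma+\frac1\tau,\qquad \kappa:=\sqrt{1-\frac\mu l}.
\]
If $\rho_s>0$, then
\[
\Reg(\textup{RHAPD-S})\le\frac{G\big(1+\frac\gamma l\big)}{(1-\kappa)\big(1+\frac{2\mu\rho_s}{b_s^2}\big)^W}\sum_{t=1}^N\norm{\theta_t-\theta_{t-1}} .
\]
\end{theorem}

This contains \cite[Theorem~3]{ssr}, which has $\beta_s=\sqrt2\,b_s$ in place of $b_s$ and the larger factor $1+\beta_s/l$ in place of $1+\gamma/l$.

\begin{proof}
We exchange the roles of $f_t$ and $H$ in the proof of Lemma \ref{lem:compare}, keeping $\w^t$ and $d_t$. The function $h_t(u):=H(y_1,\dots,y_{t-1},u,z_{t+1},\dots,z_N)$ is $m_t$-strongly convex. Up to a constant, the objective in \eqref{eq:sweepS} equals
\[
h_t(u)+\ip{q_t}{u}+\frac1{2\tau}\norm{u-x_t}^2,\qquad q_t:=\nabla f_t(x_t)-\gamma(x_{t+1}-z_{t+1}).
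\]
Applying \eqref{eq:growth} to this objective as in \eqref{eq:f}, and \eqref{eq:upper} to $f_t$, we get
\begin{align*}
H(\w^t)-H(\w^{t-1})&\le\ip{\frac{x_t-z_t}\tau-q_t}{d_t}-\Big(\frac{m_t}2+\frac1\tau\Big)\norm{d_t}^2,\\
f_t(y_t)-f_t(z_t)&\le\ip{\nabla f_t(z_t)}{d_t}+\frac{l_t}2\norm{d_t}^2 .
\end{align*}
Thus \eqref{eq:square} holds with $\rho_s$ and $e_t:=\frac1\tau(x_t-z_t)-q_t+\nabla f_t(z_t)$. Since
\[
\norm{e_t}\le\Big(\frac1\tau+l\Big)\norm{x_t-z_t}+\gamma\norm{x_{t+1}-z_{t+1}},
\]
we obtain \eqref{eq:compare}, and hence \eqref{eq:contract}, with $(\rho_s,b_s)$. Appendix A bounds the initial gap by $G(1+\frac\gamma l)P/(1-\kappa)$.
\end{proof}

\section{Conclusion}

The linear rate behind the regret bounds for RHAPD and RHAPD-S follows from one comparison between the output of a sweep and an arbitrary trajectory. This shortens the proofs of \cite{ssr}, keeps their assumptions and step sizes, and gives constants that are at least as good. We do not claim that these constants are optimal. In particular, we do not settle the question, raised in \cite{ssr}, of explaining the empirical advantage of RHAPD-S over the accelerated method of \cite{lql}.

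\section*{Appendix A (Initial gap for RHAPD-S)}

This estimate is due to \cite{lql}, building on \cite{mokhtari}, and is used only in Theorem \ref{thm:smooth}. Write $u_t:=x_t^{(0)}$. For $t<N$, the point $u_{t+1}$ minimizes over $\cX$ the $l$-strongly convex function
\[
Q_t(v):=f_t(u_t)+\ip{\nabla f_t(u_t)}{v-u_t}+\frac l2\norm{v-u_t}^2 .
\]
By \ref{a:smooth}, $f_t(v)\le Q_t(v)\le f_t(v)+\frac{l-\mu}2\norm{v-u_t}^2$ on $\cX$. In particular $Q_t(u_{t+1})\ge f_t(\theta_t)$, so \eqref{eq:growth} gives
\[
\frac l2\norm{v-u_{t+1}}^2\le f_t(v)-f_t(\theta_t)+\frac{l-\mu}2\norm{v-u_t}^2\qquad(v\in\cX).
\]
Let $r_t:=\norm{u_t-\theta_t}$ and $r_0:=0$. The choice $v=\theta_t$ yields $\norm{u_{t+1}-\theta_t}\le\kappa r_t$. Since also $u_1=\theta_0$, we have $r_t\le\kappa r_{t-1}+\norm{\theta_t-\theta_{t-1}}$ for $1\le t\le N$, and so $\sum_tr_t\le P/(1-\kappa)$. The choice $v=u_t$ yields $g(u_{t+1},u_t)\le\frac\gamma l\big(f_t(u_t)-f_t(\theta_t)\big)$. Using $g(u_1,x_0)=0$, $J(\x^\star)\ge\sum_tf_t(\theta_t)$, and \ref{a:lip}, we conclude that
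\[
J(\x^{(0)})-J(\x^\star)\le\Big(1+\frac\gamma l\Big)\sum_{t=1}^N\big(f_t(u_t)-f_t(\theta_t)\big)\le G\Big(1+\frac\gamma l\Big)\frac P{1-\kappa}.
\]

\end{document}
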